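# How wise is an asynchronous crowd?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of independent judges errs with a probability that is exponentially small in its size. We ask how much of this survives when $N$ agents on a network add their neighbors' log-likelihood ratios to their own, with only a random fraction $\Phi$ doing so at each step. We keep $\Phi$ fixed and assume that every agent is informed or has an informed neighbor. For every connected network of bounded degree and $0<\Phi<1$, we prove that the logarithm of the error probability is set by the size of the smallest group whose own top adjacency eigenvalue is at least $\Phi$ times that of the network. This holds up to powers of $\log N$, a factor of the diameter, and an arbitrarily small shift of $\Phi$. On random $c$-regular networks, $c\ge3$, there is a sharp transition at $\Phi_c=2\sqrt{c-1}/c$. Above it, the error is exponentially small in $N$. Below it, the error is at least a power of $1/N$, and a bounded group that updates at every step can keep it away from zero. In the core-periphery model of Livan and Marsili, with a clique of size proportional to $N$ and diameter $o(N/\log N)$, the error is instead exponentially small for every fixed $\Phi>0$.

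> "[…] in all legislative assemblies the greater the number composing them may be, the fewer will be the men who will in fact direct their proceedings."
>
> (from J. Madison [1])

## I. INTRODUCTION

Madison's warning appeared three years after Condorcet [2] had argued that a large jury is almost certainly right. The two views can be compared on one scale. A majority of $n$ independent judges errs with probability $e^{-\Theta(n)}$, so the logarithm of a society's error probability measures how many independent opinions its decision is worth. The question is what determines this number once people listen to each other.

The best understood models are those in which agents average the opinions of their neighbors [3]. Repeated communication then counts the same information many times [4], yet a large society still learns the truth when nobody retains a finite share of the influence [5]. Random timing does not change this conclusion. Elboim, Peres and Peretz [6] proved that the consensus of asynchronous averaging has variance $O(1/N)$ on every undirected network of bounded degree.

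Agents who apply Bayes' rule, and treat what they hear as independent evidence, add log-likelihood ratios instead of averaging them. This rule was studied for a continuum of agents in [7]. On a finite network with simultaneous updates, it weighs each signal by eigenvector centrality [8–10]. Livan and Marsili [8] computed the resulting error probability for a society with a clique of uninformed leaders. They also simulated the case in which a fraction $\Phi$ of the agents updates at each step, and reported that aggregation fails below a critical fraction.

For $\Phi<1$ the weights of the signals come from a product of random matrices. Similar products occur in linear stochastic evolutions [11] and in directed polymers on graphs [12], where the usual question is whether the weight typically localizes on an infinite graph. The error probability of a finite society also depends on very rare histories. We know of no earlier result that determines its order on general networks.

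Our conclusions concern fixed $\Phi$, and societies in which every agent is informed or has an informed neighbor. They come in three parts.

*i)* On every connected network of bounded degree, the error probability is governed by the smallest group whose top eigenvalue is at least $\Phi$ times that of the whole network. Such a group can take over by updating unusually often, and the society is much less likely to be misled in any way by fewer agents. The two bounds match up to the diameter, powers of $\log N$, and an arbitrarily small shift of $\Phi$ (Theorem 1).

*ii)* A critical synchronicity therefore exists and can be computed. On random $c$-regular networks it equals $2\sqrt{c-1}/c$, and it separates exponentially small error from error that is at least a power of $1/N$. It is also the point below which a bounded group of permanently active agents can cause failure with finite probability (Theorem 3).

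*iii)* A large clique of leaders does not produce such a threshold. If the clique of [8] contains a fixed fraction of the population and the diameter is $o(N/\log N)$, the error is exponentially small for every fixed $\Phi>0$ (Corollary 3).

Section II defines the model. Section III gives the general law and applies it to heterogeneous random networks. Section IV gives sharper bounds for regular networks and for cliques of leaders, and Section V concludes. The longest proof is in Appendix A.

## II. DYNAMICS AND NETWORK TOPOLOGY

### A. Network structure

Let $G$ be a connected graph on $N\ge3$ agents, with adjacency matrix $A$, top eigenvalue $\lambda\geq 1$ and diameter $d$. For a nonempty group $S$, let $\lambda(S)$ be the top eigenvalue of the subgraph induced by $S$. For $0\le\phi\le1$ define

$$k(\phi)=\min\{|S| : \lambda(S)\ge\phi\lambda\}. \tag{1}$$

This nondecreasing function is an inverse form of the spectral profile used in the study of Markov chains [13].

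We write $\|\cdot\|$ for the Euclidean and operator norms, and $1_S$ for the projection onto the coordinates in $S$. Inequalities between vectors or matrices are entrywise.

### B. Initial beliefs

The agents must guess a binary state, which by symmetry we take to be $+1$. Each informed agent $x$ independently receives a signal $s_x$, equal to $+1$ with probability $p\in(1/2,1)$ and to $-1$ otherwise. Uninformed agents have $s_x=0$. The initial log-likelihood ratios are $\theta_x(0)=s_x\log\frac{p}{1-p}$.

We assume throughout that every uninformed agent has an informed neighbor. This includes the case in which everybody is informed.

### C. Belief update dynamics

At each step $t$, a random set of agents is drawn, independently of the past and of the signals. Let $U_t$ be the diagonal matrix of its indicators $U_t(x)$. Then

$$\theta(t)=(I+U_tA)\,\theta(t-1). \tag{2}$$

All our results hold for two rules. Under the *fixed-size rule* of [8], exactly $\Phi N$ agents are chosen uniformly, with $\Phi N$ rounded when we let $N\to\infty$ at a given $\Phi$. Under the *independent rule*, each agent is chosen independently with probability $\Phi$. Where we say so, some agents are also *permanently active*: they update at every step, whether chosen or not.

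By Birkhoff's theorem [14], the matrices $I+U_tA$ do not expand Hilbert's projective metric, and strictly positive products of them contract it. Since $G$ is connected, strictly positive blocks of a fixed length occur infinitely often. Hence all rows of $(I+U_tA)\cdots(I+U_1A)$, normalized to sum to one, converge almost surely to the same positive probability vector $W$. We call $W$ the *influence vector*.

Reversing the order of the first $T$ steps gives

$$W\overset{\text{law}}{=}\frac{w_T}{\|w_T\|_1},\qquad w_T=w\,(I+U_1A)\cdots(I+U_TA), \tag{3}$$

where the row vector $w$ is an independent copy of $W$. For any deterministic nonzero $w\ge0$, the same expression converges in law to $W$. In this reversed picture, an agent who updates keeps its weight and adds a copy of it to each neighbor.

Let $P_{\rm err}$ be the probability that the agents do not all end up with the correct sign forever. Then

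$$\mathbb P\{\langle W,s\rangle<0\}\le P_{\rm err}\le\mathbb P\{\langle W,s\rangle\le0\}. \tag{4}$$

In particular $P_{\rm err}\ge(1-p)^N$. We define the *effective number of signals* by

$$n_{\rm eff}=1-\log P_{\rm err}.$$

Below, $\epsilon>0$ is a small parameter and $\Delta$ bounds the degrees. Unless stated otherwise, $C$ denotes a constant that depends only on $\epsilon,\Delta,p$ and may change from line to line.

Under both rules, every probability vector $\mu$ satisfies Hoeffding's inequality

$$\mathbb P\Big\{\sum_x\mu_xU_t(x)\le\Phi-\tau\Big\}\le e^{-2\tau^2/\|\mu\|^2}. \tag{5}$$

For the fixed-size rule this follows from negative association [15]. It remains true with permanently active agents.

**Lemma 1.** *Let $\Phi\ge\epsilon$, and suppose that the links with an informed endpoint form a graph of maximum degree at most $\Delta$. Then, with or without permanently active agents,*
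$$P_{\rm err}\le2\,\mathbb E\exp\big(-1/(C\|W\|^2)\big).$$

*Proof.* Use (3) with $T=1$, and let $y$ be the restriction of $w_1$ to the informed agents. Then $\|y\|\le(1+\Delta)\|w\|$. Every agent is informed or has an informed neighbor, so $\|y\|_1\ge\sum_xw_xU_1(x)$. By (5), this sum is at least $\Phi/2$ except with probability $\exp(-\Phi^2/(2\|w\|^2))$. Given $y$, Hoeffding's inequality for the signals bounds $\mathbb P\{\langle y,s\rangle\le0\}$ by $\exp(-(2p-1)^2\|y\|_1^2/(2\|y\|^2))$. ∎

## III. NETWORKS OF BOUNDED DEGREE

The weight of the whole society grows on average by a factor $1+\Phi\lambda$ per step. A group $S$ whose members happen to update at every step multiplies its weight by $1+\lambda(S)$. Our main result says that comparing these two factors decides the error probability.

**Theorem 1.** *Let $G$ be connected with maximum degree at most $\Delta$, and let $\epsilon\le\Phi\le1-\epsilon$. Then*

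$$\frac{k(\Phi-\epsilon)}{(\log N)^C}\;\le\;n_{\rm eff}\;\le\;C\,d\;k(\Phi+\epsilon). \tag{6}$$

The upper bound comes from an explicit way for a group to take over.

**Lemma 2.** *In the setting of Theorem 1, let $\lambda(S)\ge(\Phi+\epsilon)\lambda$. Let $u\ge0$ be a top eigenvector of the subgraph on $S$, with largest entry $1$, extended by zero. Put $\Gamma=1$ if $G$ is regular and $\Gamma=\sqrt N$ otherwise. For $0<\omega\le1$,*

$$P_{\rm err}\ge\mathbb P\{\langle W,u\rangle\ge\omega\}\,\exp\big(-C|S|\,(1+\log(\Gamma/\omega))\big). \tag{7}$$

*The same holds if the members of $S$ are permanently active.*

*Proof.* Let $S^+$ consist of $S$ and its neighbors. If $|S^+|>\epsilon N/4$, then (7) follows from $P_{\rm err}\ge(1-p)^N$.

Otherwise use (3). Let $\mathcal E$ be the event that, at each of the $T$ steps, all of $S$ is chosen and nobody in $S^+\setminus S$ is. Under either rule, $\mathbb P(\mathcal E)\ge(\epsilon/2)^{|S^+|T}$. Given $\mathcal E$, the steps remain independent, and each agent outside $S^+$ updates with probability at most $\Phi'=\Phi+\epsilon/2$.

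On $\mathcal E$ no weight leaves $S^+$. The final weight outside $S^+$ therefore has conditional mean at most
$$\|w(I+\Phi'A)^T\|_1\le\Gamma(1+\Phi'\lambda)^T.$$
With conditional probability at least $1/2$, it is at most twice this bound.

Meanwhile $\langle w_t,u\rangle\ge(1+\lambda(S))^t\langle w,u\rangle$. At the last step each member of $S$ keeps its weight and copies it to all its neighbors. So, if $\langle w,u\rangle\ge\omega$, the informed agents in $S^+$ end with total weight at least $\omega(1+\lambda(S))^{T-1}$.

We have $(1+\lambda(S))/(1+\Phi'\lambda)\ge1+\epsilon/4$. Hence, for some $T\le C(1+\log(\Gamma/\omega))$, the informed weight inside $S^+$ exceeds the weight outside. Independently, all signals in $S^+$ are wrong with probability at least $(1-p)^{|S^+|}$, and then the consensus is wrong. ∎

The lower bound must exclude every other mechanism. In an irregular network, several regions with slightly different growth rates may compete, and the Perron vector need not indicate where the weight is. The following statement, proved in Appendix A, deals with this.

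**Proposition 1.** *In the setting of Theorem 1, put $k=k(\Phi-\epsilon)$. There is $C_0=C_0(\epsilon,\Delta)$ such that, if $N\ge C_0$ and $k\ge(\log N)^{C_0}$, then*
$$\mathbb P\big\{\|W\|^2>(\log N)^{C_0}/k\big\}\le\exp\big(-k/(\log N)^{C_0}\big).$$

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and Lemma 1. When the hypotheses of the proposition fail, it follows from $n_{\rm eff}\ge1$ after enlarging $C$.

For the upper bound, take $S$ of size $k(\Phi+\epsilon)$ as in Lemma 2, and $x_0$ with $u_{x_0}=1$. Use (3) with $T=\lceil2d/\Phi\rceil$. Some entry of $w$ is at least $1/N$. A copy of it travels along a shortest path to $x_0$ in mean time at most $d/\Phi$, so it arrives by time $T$ with probability at least $1/2$. Also $\|w_T\|_1\le(1+\Delta)^T$ and $N\le(1+\Delta)^d$. Thus $\mathbb P\{W_{x_0}\ge e^{-Cd}\}\ge1/2$, and Lemma 2 applies with $\omega=e^{-Cd}$. ∎

For networks of small diameter, (6) determines the exponent of $n_{\rm eff}$.

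**Corollary 1.** *Consider connected networks of bounded degree with $d=N^{o(1)}$. Suppose that $\log k(\phi)/\log N\to\alpha(\phi)$ for all $\phi$, as is always true along a subsequence. At every continuity point $\Phi\in(0,1)$ of $\alpha$,*
$$n_{\rm eff}=N^{\alpha(\Phi)+o(1)}.$$

This follows by letting $N\to\infty$ and then $\epsilon\to0$ in (6). The subsequence exists by Helly's selection theorem. Since $\alpha$ is nondecreasing, there is a single critical synchronicity $\Phi_c=\inf\{\phi:\alpha(\phi)>0\}$. Below it the society is worth $N^{o(1)}$ signals, and above it a positive power of $N$.

For heterogeneous random networks the threshold is explicit.

**Corollary 2.** *Let $G$ be a uniformly random simple graph with prescribed degrees between $3$ and $\Delta$, of which a fraction bounded away from zero equals $\Delta$. Let $\epsilon\le\Phi\le1-\epsilon$. With probability tending to one, $G$ has both of the following properties.*

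- *If $(\Phi-\epsilon)\lambda\ge2\sqrt{\Delta-1}$, then $P_{\rm err}\le\exp(-N/(\log N)^C)$.*
- *If $(\Phi+\epsilon)\lambda\le2\sqrt{\Delta-1}$, then $P_{\rm err}\ge N^{-C}$.*

*Proof.* With probability tending to one, $G$ is a connected expander [16], so $d=O(\log N)$. It also contains a ball of any fixed radius of the $\Delta$-regular tree [17]. The top eigenvalue of that ball tends to $2\sqrt{\Delta-1}$ as the radius grows [18]. In the second case, therefore, $k(\Phi+\epsilon/2)\le C$, and Theorem 1 applies.

For the first case, fix $\eta>0$ with $\eta\sqrt\Delta<\epsilon/2$. In the pairing model, the expected number of sets of size $j\le\kappa N$ that span at least $(1+\eta)j$ links is at most
$$(eN/j)^j\,2^{\Delta j}\,(\Delta j/N)^{(1+\eta)j}.$$
For small $\kappa>0$, the sum over $j$ tends to zero. The pairing is simple with probability bounded below, so we may assume that $G$ has no such set.

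Let $|S|\le\kappa N$. By the fractional form of Hall's theorem, each link in $S$ can be shared between its endpoints, with $o_{xy}+o_{yx}=1$ and $\sum_yo_{xy}\le1+\eta$. As in the orientation bound of Hayes [19], put $t=\sqrt{\Delta-1}$ and sum over the links the inequality
$$2z_xz_y\le o_{xy}(tz_x^2+z_y^2/t)+o_{yx}(tz_y^2+z_x^2/t).$$
This gives
$$\lambda(S)\le\Delta/t+(1+\eta)(t-1/t)\le2\sqrt{\Delta-1}+\eta\sqrt\Delta.$$
Hence $k(\Phi-\epsilon/2)\ge\kappa N$, and Theorem 1 applies again. ∎

## IV. REGULAR NETWORKS AND LEADERS

When the network is regular or has a large spectral gap, a shorter argument removes the logarithmic loss. The second case also allows leaders of unbounded degree.

**Theorem 2.** *Let $\epsilon\le\Phi\le1$, and let any fixed set of agents, possibly empty, be permanently active.*

*(i) If $G$ is regular of degree at most $\Delta$, then $P_{\rm err}\le C\exp(-k(\Phi-\epsilon)/C)$.*

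*(ii) Suppose that the degree condition of Lemma 1 holds, and that all eigenvalues of $A$ other than $\lambda$ have modulus at most $(\Phi-\epsilon)\lambda$. If $v$ is the positive unit eigenvector, then*
$$P_{\rm err}\le C\,v_{\min}^{-C}\exp\big(-1/(Cv_{\max}^2)\big).$$

*Proof.* In both cases we find $v>0$ with $Av=\lambda v$ and $v_{\min}\le1$ such that, for all $w\ge0$,

$$\|w(I+A)\|\le\big(1+(\Phi-\epsilon)\lambda\big)\|w\|+(1+\lambda)\langle w,v\rangle. \tag{8}$$

In case (ii), this is the spectral decomposition.

In case (i), put $k'=\lfloor(k(\Phi-\epsilon)-1)/(\Delta+1)\rfloor$. We may assume $k'\ge1$. Split $w$ into its $k'$ largest entries and the rest. The first part lives on a set which, together with its neighbors, has fewer than $k(\Phi-\epsilon)$ agents. The second part has norm at most $\|w\|_1/\sqrt{k'}$. So (8) holds with every entry of $v$ equal to $1/\sqrt{k'}$.

Follow the ratio $r=\|w\|/\langle w,v\rangle\le1/v_{\min}$ along (3). In one step, $\langle w,v\rangle$ is multiplied by $1+\lambda Y$, where
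$$Y=\sum_x\mu_xU_t(x),\qquad\mu_x=\frac{w_xv_x}{\langle w,v\rangle}.$$
Call the step *good* if $Y\ge\Phi-\epsilon/2$. By (8), after a good step the ratio is at most
$$(1-\epsilon/4)r+2/\epsilon\le\max\{r_*,(1-\epsilon/8)r\},\qquad r_*=16/\epsilon^2.$$

Since $Y\le1$ and $\mathbb EY\ge\Phi$, every step is good with conditional probability at least $\epsilon/2$. If $r\le r_*$, then $\|\mu\|\le r_*v_{\max}$. In that case, by (5), the step fails to be good with probability at most $\pi=\exp(-\epsilon^2/(2r_*^2v_{\max}^2))$.

From any state, $n=1+\lceil(8/\epsilon)\log(1/v_{\min})\rceil$ consecutive good steps bring the ratio to at most $r_*$. The stationary probability $\beta$ of $\{r>r_*\}$ therefore satisfies
$$\beta\le\beta\big(1-(\epsilon/2)^n\big)+n\pi,$$
so $\beta\le Cv_{\min}^{-C}\pi$. When $r\le r_*$ we have $\|W\|\le r_*v_{\max}$, and Lemma 1 gives the bound in (ii). In case (i), this bound reads $C(k')^Ce^{-k'/C}$, which proves the claim. ∎

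We can now locate the transition on regular networks. In the next theorem the constants depend on $c,\Phi,p$, and $N$ is large.

**Theorem 3.** *Fix $c\ge3$ and $\Phi\in(0,1)$, and let*
$$\Phi_c=\frac{2\sqrt{c-1}}{c}.$$

*(i) If $\Phi<\Phi_c$, every connected $c$-regular network has $P_{\rm err}\ge N^{-C}$. It also contains a group of at most $C$ agents such that $P_{\rm err}\ge1/C$ when this group is permanently active.*

*(ii) If $\Phi>\Phi_c$, then with probability tending to one a uniformly random $c$-regular network has*
$$(1-p)^N\le P_{\rm err}\le e^{-N/C},$$
*whichever agents are permanently active.*

*Proof.* For (ii), Friedman's theorem [20] states that, with probability tending to one, all nontrivial eigenvalues have modulus at most $2\sqrt{c-1}+o(1)$. Apply Theorem 2(ii) with $v_{\min}=v_{\max}=N^{-1/2}$.

For (i), choose a small $\epsilon$ and a radius for which the ball of the $c$-regular tree has top eigenvalue at least $(\Phi+\epsilon)c$. Closed walks from its root project injectively to closed walks in any ball $S$ of the same radius in $G$. Hence $\lambda(S)\ge(\Phi+\epsilon)c$ for every such ball. The eigenvector $u$ of Lemma 2 is at least $c^{-|S|}$ throughout $S$.

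Some agent $x$ has $\mathbb P\{W_x\ge1/N\}\ge1/N$. Lemma 2, applied to the ball around $x$ with $\omega=c^{-|S|}/N$, gives $P_{\rm err}\ge N^{-C}$.

Now make any one of these balls permanently active. Start (3) from a deterministic positive vector, and put $R_t=\|w_t\|_1/\langle w_t,u\rangle$. We have
$$\langle w_{t+1},u\rangle\ge(1+\lambda(S))\langle w_t,u\rangle,$$
$$\mathbb E\big[\|w_{t+1}\|_1\mid w_t\big]\le(1+c\Phi)\|w_t\|_1+c^{|S|+1}\langle w_t,u\rangle.$$
Therefore
$$\mathbb ER_{t+1}\le\frac{(1+c\Phi)\,\mathbb ER_t+c^{|S|+1}}{1+\lambda(S)}.$$
Letting $t\to\infty$ and using Fatou's lemma gives $\mathbb E[1/\langle W,u\rangle]\le c^{|S|}/\epsilon$. Thus $\langle W,u\rangle\ge\epsilon c^{-|S|}/2$ with probability at least $1/2$. Lemma 2, with $\Gamma=1$, now gives a bound independent of $N$. ∎

For the degree $c=4$ used in [8], the threshold is $\sqrt3/2$. The gap between the growth rates $c$ and $2\sqrt{c-1}$ is also what underlies the two transitions of the contact process on trees [21].

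We return finally to the network of [8]. It is obtained from a connected $c$-regular graph by choosing $N_{\mathcal H}$ pairwise non-adjacent agents and joining them into a clique. These leaders are uninformed, and everybody else is informed.

**Corollary 3.** *Fix $c$, $f>0$ and $\Phi\in(0,1]$. If $N_{\mathcal H}\ge fN$ and $d=o(N/\log N)$, then $P_{\rm err}\le e^{-N/C}$ for large $N$, where $C$ depends on $c,f,\Phi,p$.*

*Proof.* The links with an informed endpoint form the original $c$-regular graph. By Weyl's inequalities, $\lambda\ge N_{\mathcal H}-1$ and all other eigenvalues have modulus at most $c+1$. The eigenvalue equation gives
$$v_{\max}\le\frac{\sqrt{N_{\mathcal H}+c-1}}{\lambda},\qquad v_{\min}\ge\lambda^{-d}v_{\max}\ge N^{-d-1}.$$
Theorem 2(ii), with $\epsilon=\Phi/2$, yields $P_{\rm err}\le N^{Cd}e^{-N_{\mathcal H}/C}$. ∎

In these networks, any threshold of the kind suggested by the simulations in [8] must therefore tend to zero as $N$ grows. This is compatible with the failure observed there at $\Phi=1/N$, which our theorems do not cover. It also agrees with the law (6), although the degrees are unbounded. Indeed $\lambda(S)\le|S|-1$, with equality for cliques, so $k(\Phi)$ is close to $\Phi N_{\mathcal H}$ when $\Phi<1$.

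## V. CONCLUSIONS

In a society of bounded degree and small diameter, random timing limits collective accuracy to roughly that of the smallest group able to outgrow the rest by updating at every step. The effects of network structure and of synchronicity are thus combined in the single function $k(\Phi)$. Such a group needs no special position. Below $2\sqrt{c-1}/c$, every ball of a large enough fixed radius in a $c$-regular network qualifies.

Some questions remain open here. We have not determined the optimal factors in (6), or the behavior exactly at $\Phi_c$. When $k(\Phi+\epsilon)$ is bounded and nobody is permanently active, our bounds do not decide whether the error tends to zero. Networks with unbounded degrees are covered only under the assumptions of Theorem 2(ii).

## APPENDIX A: DELOCALIZATION OF THE INFLUENCE VECTOR

We prove Proposition 1. Weight confined to a small set grows slowly, so it suffices to show that the Euclidean norm of the weight has grown at almost the full rate during the last few steps. We first show that a growth rate, once reached, persists. We then pass from the long-run rate to the recent one.

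### 1. Notation

Put
$$q=\max\Big\{\sqrt{1-\epsilon/2},\ \frac{\Delta-1}{\Delta+1}\Big\},\qquad\delta=(\log N)^{-2},\qquad L=\lceil1/\delta\rceil.$$
Let $m$ be the least even integer such that $\zeta:=q^{m/2}\le\delta^5$. Then $m=O(\log\log N)$, so $e^{Cm}$ is bounded by a power of $\log N$. We assume that $N\ge C_0$ and $k\ge(\log N)^{C_0}$. The constant $C_0$ is chosen last, and no other constant depends on it.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp\big((\log N)^C-k/(\log N)^C\big)$. This property survives intersections of polynomially many events. All our estimates are uniform in their deterministic inputs, so they can be applied conditionally on the past.

Define
$$M_t=\frac{I+U_tA}{1+\Phi\lambda},\qquad P=\mathbb EM_t,\qquad\bar M=\frac{I+A}{1+\Phi\lambda}.$$
The matrix $P$ is symmetric, with spectrum in $[-q,1]$. A *block* consists of $m$ consecutive steps, and $Z_i$ is the product of the $M_t$ in the $i$-th block. We always have

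$$M_t\ge I/(1+\Delta). \tag{A1}$$

We also need *weighted systems*. These replace $M_t,P,\bar M$ by $BM_tB,BPB,B\bar MB$, where $B\ge0$ is a deterministic diagonal matrix with $B^2\le I/q$ and $\|BPB\|\le1$. The choice $B=I$ is allowed. In every weighted system, $\|\bar M\|\le\|P\|/\Phi\le1/\epsilon$, and

$$\|1_S\bar M^n\|=\|\bar M^n1_S\|\le q^n\qquad\text{whenever }|S|(\Delta+1)^n<k. \tag{A2}$$

Indeed, walks of length $n$ from $S$ stay in a set of fewer than $k$ agents. The restriction of $\bar M$ to that set has norm at most
$$\frac1q\cdot\frac{1+(\Phi-\epsilon)\lambda}{1+\Phi\lambda}\le\frac{1-\epsilon/2}{q}\le q.$$

### 2. Estimates over a few blocks

The next three lemmas concern a weighted system and a deterministic vector $w\ge0$. We prove them under the independent rule and then transfer the last two to the fixed-size rule.

**Lemma 3.** *Let $m\le n\le2m$ and $g=w\bar M^n$. Suppose that $0\le X_y\le g_y^2$, and that $X_y$ depends only on the updates of agents within distance $2m$ of $y$. Then w.o.p.*
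$$\sum_yX_y\le\mathbb E\sum_yX_y+2q^{2m}\|w\|^2.$$

*Proof.* Take $\|w\|=1$. Let $S$ index the $k'=\lfloor k/(\Delta+1)^{2m+1}\rfloor$ largest entries of $g$. By (A2), $\sum_{y\in S}g_y^2\le q^{2m}$. The other entries have $g_y^2\le q^{2m}/k'$, so
$$\sum_{y\notin S}g_y^4\le q^{2m}\epsilon^{-4m}/k'.$$

Janson's inequality [22, Theorem 2.1] states that a sum of variables with ranges of lengths $l_y$ exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/(\chi\sum_yl_y^2))$. Here $\chi$ is the chromatic number of a dependency graph. In our case $\chi\le(\Delta+1)^{4m}$. Apply the inequality to the sum over $y\notin S$, with $\tau=q^{2m}$. ∎

**Lemma 4.** *With overwhelming probability,*
$$\|wZ_1P^m-wP^{2m}\|\le mq^m\|w\|,\qquad\|wZ_1\|\le m\big(\|wP^m\|+q^m\|w\|\big). \tag{A3}$$

*Proof.* Let $h_x$ be row $x$ of $BAB/(1+\Phi\lambda)$, so that $0\le h_x\le e_x\bar M$. Telescoping gives
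$$wZ_1-wP^m=\sum_{t=1}^m\sum_x\big(U_t(x)-\Phi\big)\,(wP^{t-1})_x\;h_xM_{t+1}\cdots M_m.$$
The summands are centered and orthogonal in $L^2$, also after multiplication by $P^m$. By (A2), the vector $h_xM_{t+1}\cdots M_m$ has norm at most $q^{m-t+1}$. After multiplication by $P^m$, it has norm at most $q^m$. Hence
$$\mathbb E\|wZ_1P^m-wP^{2m}\|^2\le mq^{2m}\|w\|^2,$$
$$\mathbb E\|wZ_1\|^2\le\sum_{t=0}^mq^{2(m-t)}\|wP^t\|^2\le(m+1)\max\{\|wP^m\|,\,q^m\|w\|\}^2.$$
The last step uses the log-convexity of $t\mapsto\|wP^t\|$.

The coordinates of the two vectors in (A3) are bounded in absolute value by those of $w\bar M^{2m}$ and $w\bar M^m$, respectively. Apply Lemma 3 to their squares. ∎

The next lemma replaces smoothing by $P^n$ with actual steps of the dynamics.

**Lemma 5.** *There are an integer $a\le C$ and a random set $R$ of agents, determined by $a$ blocks, with the following properties. Let $Z'$ be the unweighted product over these blocks, and let $m\le n\le2m$.*

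*(i) For every vector $w'\ge0$ and every $y\in R$, we have $(w'Z')_y\ge e^{-Cm}(w'P^n)_y$.*

*(ii) With overwhelming probability, $\|wP^n1_{R^c}\|\le2q^m\|w\|$.*

*Proof.* Fix a shortest path to $y$ from every $x$ within distance $2m$. Put $y\in R$ if, along each of these paths, the agents before $y$ update in order at increasing times during the $am$ steps. One path fails with probability at most $\mathbb P\{\mathrm{Bin}(am,\Phi)<2m\}$. For a large constant $a$, a union bound gives $\mathbb P\{y\notin R\}\le q^{2m}$.

If $y\in R$, then $Z'_{xy}\ge(1+\Delta)^{-am}$ for all these $x$. The entries of $P^n$ are at most one and vanish beyond distance $n$. This proves (i). For (ii), apply Lemma 3 to $X_y=(wP^n)_y^2\,\mathbf 1\{y\notin R\}$. ∎

The fixed-size rule is the independent rule conditioned, at each step, on an event of probability at least $1/(N+1)$. Lemmas 4 and 5 involve $O(m)$ steps, so this conditioning multiplies their failure probabilities by at most $(N+1)^{Cm}$. Both lemmas therefore hold under either rule, as does everything that follows.

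Introduce the norm
$$\|w\|_*=\|wP^m\|+\zeta\|w\|.$$
It is monotone on nonnegative vectors and lies between $\zeta\|w\|$ and $2\|w\|$. Since $q^m=\zeta^2$, Lemma 4 gives, w.o.p.,

$$\|wZ_1P^m-wP^{2m}\|\le m\zeta\|w\|_*,\qquad\|wZ_1\|_*\le\|wP^{2m}\|+2m\zeta\|w\|_*. \tag{A4}$$

In particular, $\|\cdot\|_*$ grows by a factor of at most $(1+2m\zeta)^L\le2$ over $L$ blocks. Summing the errors in the first inequality, we obtain, w.o.p. for $n\le L$,

$$\|wZ_1\cdots Z_nP^m-wP^{(n+1)m}\|\le4Lm\zeta\|w\|. \tag{A5}$$

### 3. Persistence of growth

From now on $M_t,P,Z_i$ are unweighted, and weighted objects carry a tilde. Estimate (A5) covers only $L$ blocks. To reach much longer times we follow a geometric mean of the weights, as in entropy proofs of the Blakley–Roy inequality [23].

**Lemma 6.** *Let $z\ge0$ be nonzero and satisfy $zP\ge\rho z$, with $q\le\rho\le1$. For $j\le N^4$, w.o.p.*
$$\|zZ_1\cdots Z_j\|\ge e^{-Cm}\big(\rho e^{-C\delta}\big)^{jm}\|z\|.$$

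*Proof.* Scale $z$ so that $\langle z,zP\rangle=1$. Then $1\le\|z\|^2\le1/q$. On the support $\Omega$ of $z$, define
$$B_{xx}=\sqrt{z_x/(zP)_x},\qquad\varphi_x=\sqrt{z_x(zP)_x},$$
and set both to zero elsewhere. Then $\|\varphi\|=1$, $B^2\le I/\rho$, and $\varphi BPB=\varphi$. Since $\varphi$ is positive on $\Omega$, Schur's test gives $\|BPB\|=1$. We have thus defined a weighted system, and $M_t\ge\rho\tilde M_t$.

Let $\nu_x=\varphi_x^2$. For $w\ge0$ positive on $\Omega$, put
$$\Psi(w)=\sum_{x\in\Omega}\nu_x\log(w_x/\varphi_x).$$
Jensen's inequality gives $\Psi(w)\le\log\langle w,\varphi\rangle\le\log\|w\|$, and also
$$\Psi(z)\ge-\tfrac12\log\sum_{x\in\Omega}(zP)_x^2\ge-C.$$
It is enough to show that, for every such $w$ and every $n\le L$, w.o.p.

$$\Psi(wZ_1\cdots Z_n)\ge\Psi(w)+nm\log\rho-Cm. \tag{A6}$$

The lemma then follows by cutting the $j$ blocks into at most $1+j\delta$ stages.

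For $n\le a$, (A6) follows from (A1). Let $n>a$, and write
$$\tilde Z=\tilde Z_1\cdots\tilde Z_{n-a},\qquad K=\tilde P^{(n-a+1)m},\qquad\Xi=\tilde Z\tilde P^m-K.$$
Order $\Omega$ by decreasing $w_x/\varphi_x$, breaking ties arbitrarily. Write $x\preceq y$ if $x$ comes no later than $y$, and define
$$g_y=\sum_{x\preceq y}\varphi_xK_{xy},\qquad\xi_y=\sum_{x\preceq y}\varphi_x\Xi_{xy}.$$
Since $K+\Xi\ge0$, for every $y\in\Omega$ we have

$$(w\tilde Z\tilde P^m)_y\ge\frac{w_y}{\varphi_y}(g_y+\xi_y). \tag{A7}$$

We remove three exceptional sets from $\Omega$.

First, let $F_1=\{y:g_y<\delta\varphi_y\}$. As $m$ is even, $K$ is positive semidefinite. It has nonnegative entries and fixes $\varphi$. Therefore
$$\delta\,\nu(F_1)\ge\sum_{y\in F_1}\varphi_yg_y\ge\tfrac12\langle\varphi1_{F_1},\varphi1_{F_1}K\rangle\ge\tfrac12\nu(F_1)^2,$$
and $\nu(F_1)\le2\delta$.

Second, let $F_2=\{y:|\xi_y|>\delta\varphi_y/2\}$. We use the dyadic decomposition of Rademacher and Menshov. Each initial segment of the order is a disjoint union of dyadic intervals, at most one of each length. There are at most $2N$ dyadic intervals $D$, and by (A5), w.o.p. they all satisfy
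$$\|\varphi1_D\Xi\|\le4Lm\zeta\|\varphi1_D\|.$$
Intervals of the same length are disjoint, so each length contributes at most $4Lm\zeta$ to $\|\xi\|$. Thus $\|\xi\|\le4Lm\zeta(1+\log_2N)\le\delta^2$, and $\nu(F_2)\le4\delta^2$.

Third, let $F_3=\Omega\setminus R$, where $R$ is the set of Lemma 5 for the last $a$ blocks. Since $\varphi\tilde P^m=\varphi$, that lemma gives $\nu(F_3)\le4q^{2m}$ w.o.p.

The three sets have total $\nu$-mass at most $3\delta$. Outside them, (A7) and Lemma 5(i) give
$$(wZ_1\cdots Z_n)_y\ge e^{-Cm}\rho^{nm}\,(\delta/2)\,w_y.$$
Inside them, (A1) gives the lower bound $(1+\Delta)^{-nm}w_y$. Since $\log(2/\delta)\le Cm$ and $\delta n\le2$, averaging the logarithms against $\nu$ proves (A6). ∎

Next we show that any vector with a good short-term growth rate generates a vector of the kind required by Lemma 6.

**Lemma 7.** *Let $w\ge0$ have $\|w\|_*=1$, and define $\rho_w$ by $\rho_w^m=\|wP^{2m}\|$. If $\rho_w\ge q^{1/8}$, then for $j\le N^4$, w.o.p.*
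$$\|wZ_1\cdots Z_j\|_*\ge e^{-Cm}\big(\rho_we^{-C\delta}\big)^{jm}.$$

*Proof.* Note that $\rho_w\le1$. For $j\le a$, the claim follows from (A1).

Otherwise put $u=wP^{2m}$, so that $\zeta^{1/2}\le\|u\|^2\le1$. Let $\sigma$ be the spectral measure of $P$ at the vector $wP^m$. It has mass at most one, and $\int\mu^{2m}\,d\sigma(\mu)=\rho_w^{2m}$. Hölder's inequality gives $\int|\mu|^{2m+1}\,d\sigma(\mu)\ge\rho_w^{2m+1}$. Negative eigenvalues have modulus at most $q$, so
$$\langle u,uP\rangle\ge\rho_w\|u\|^2-2q^{2m}.$$

Apply Lemma 5 to the first $a$ blocks, and set $u'=u1_R$. Since $\|w\|\le1/\zeta$, w.o.p.
$$\|u-u'\|\le2\zeta,\qquad wZ_1\cdots Z_a\ge e^{-Cm}u'.$$
Let $\rho=\rho_w-\delta\ge q$, and consider
$$Q(z)=\langle z,zP\rangle-\rho\|z\|^2.$$
The preceding estimates give $Q(u')\ge\delta\|u\|^2-6\zeta\ge\zeta$.

Choose $z$ to maximize $Q$ on the box $0\le z\le u'$. Then $\|z\|^2\ge Q(z)\ge\zeta$. Wherever $z_x>0$, the partial derivative $2((zP)_x-\rho z_x)$ is nonnegative. Hence $zP\ge\rho z$.

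We have $wZ_1\cdots Z_a\ge e^{-Cm}z$, and $z$ is determined by the first $a$ blocks. Apply Lemma 6 to the remaining blocks, and use $\|\cdot\|_*\ge\zeta\|\cdot\|$. ∎

### 4. Proof of Proposition 1

Let $w^{(0)}$ be an independent copy of $W$. Put $w^{(i)}=w^{(0)}Z_1\cdots Z_i$ and $J=N^4$. By (3), the normalization of $w^{(J)}$ has the law of $W$. Define the growth rate in the $j$-th block from the end, and its average over the last $j$ blocks, by
$$r_j=\frac1m\log\frac{\|w^{(J-j+1)}\|_*}{\|w^{(J-j)}\|_*},\qquad b_j=\frac{r_1+\dots+r_j}{j}.$$
Let $\eta=\frac1{16}\log(1/q)$.

*The long-run rate.* Divide the first $N^3$ steps into $N$ windows of length $N^2$. Except with probability $N^2(1-\epsilon)^{N^2}$, every agent updates in every window. In that case all entries of $Z_1\cdots Z_{N^3}$ are positive, and hence at least $(1+\Delta)^{-N^3m}$. Thus
$$w^{(N^3)}\ge e^{-CN^3m}\|w^{(0)}\|\,v,$$
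where $v$ is the positive unit eigenvector of $A$. Lemma 6, with $z=v$ and $\rho=1$, gives w.o.p.

$$b_J\ge-C\delta-C/N\ge-C\delta. \tag{A8}$$

*Persistence.* We claim that w.o.p., for all $j\le J$,

$$r_j\ge-\eta\quad\Longrightarrow\quad r_j\le b_j+C\delta+C/j. \tag{A9}$$

Let $w=w^{(J-j)}/\|w^{(J-j)}\|_*$. By a union bound over $j$, we may assume that (A4) holds for each of these vectors. We may also assume that the conclusion of Lemma 7 holds whenever $\rho_w\ge q^{1/8}$, since this condition depends only on the past.

If $r_j\ge-\eta$, then (A4) gives
$$\zeta^{1/8}\le e^{mr_j}\le\rho_w^m+2m\zeta.$$
It follows that $\log\rho_w\ge r_j-\delta\ge-2\eta$. Lemma 7 therefore applies and gives $b_j\ge\log\rho_w-C\delta-C/j$. This proves (A9).

*From the long run to the recent past.* Suppose that $j\ge2$ and $b_j\ge-\eta$. Then $r_j\le b_j+C\delta+C/j$, by (A9) if $r_j\ge-\eta$ and trivially otherwise. Consequently
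$$b_{j-1}=b_j-\frac{r_j-b_j}{j-1}\ge b_j-\frac{C\delta}{j-1}-\frac{C}{j(j-1)}.$$
Starting from (A8), downward induction gives
$$b_j\ge-C\delta(2+\log J)-C/j$$
for as long as the right-hand side is at least $-\eta$. Since $\delta\log J\to0$, there is a constant $j_0\ge4$ such that $b_{j_0}\ge-\eta$ w.o.p.

*Delocalization.* Put $n=j_0m$. The last bound implies
$$\|w^{(J)}\|\ge\tfrac12\zeta e^{-\eta n}\|w^{(J-j_0)}\|.$$
Let $S$ index the $k''=\lfloor k/(\Delta+1)^{n+1}\rfloor$ largest entries of $w^{(J)}$. By (A2),
$$\|w^{(J)}1_S\|\le q^n\|w^{(J-j_0)}\|\le2q^{15n/16-m/2}\|w^{(J)}\|\le\tfrac12\|w^{(J)}\|.$$
Every entry outside $S$ is at most $\|w^{(J)}\|_1/k''$. Hence
$$\tfrac34\|w^{(J)}\|^2\le\|w^{(J)}\|_1^2/k''.$$
Thus $\|W\|^2\le2/k''\le(\log N)^C/k$ with overwhelming probability. Choosing $C_0$ large enough completes the proof. ∎
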